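# Beyond the Greedy Bound on the Depth of Approximate Decision Trees for Distributed Decision Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shared $\alpha$-decision trees, $0<\alpha<1$, for $n$ decision tables such that every tuple of attribute values has a certificate of length at most $D$. The known greedy bound on the depth is $D\ln\frac1\alpha+1$. We show that the worst-case minimum depth is $\Theta\big(D+D\ln\frac1\alpha/\ln(2+\frac Dn)\big)$ for $D\ge3$ and $\alpha\le\frac12$. If $D/n$ and $\ln\frac1\alpha/\ln\frac Dn$ tend to infinity, it is asymptotic to $D\ln\frac1\alpha/(2\ln\frac Dn)$. For all $n$, we also obtain the bound $\frac23D\ln\frac1\alpha+D(10\ln n+1)$. For unrestricted $n$ and $D\ge2$, we find the worst-case depth exactly. Our two main algorithms use polynomially many arithmetic operations when $D$ is bounded.

**Keywords:** Distributed Decision Table · Approximate Decision Tree · Depth · Certificate.

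## 1 Introduction

Decision trees are a basic model of adaptive testing, and the depth of a tree is the number of tests it performs in the worst case. A classical way to bound the depth is to compare it with the length $D$ of certificates, that is, with the number of tests that suffice when their outcomes are known in advance.

For a single table with $N$ rows and $D\ge4$, Moshkov [8] and Hegedüs [6] constructed exact trees of depth at most $\frac{D}{\ln D}\ln N+D$ (see also [2]). Their method queries a certificate for the tuple of majority values. Either the certificate is confirmed, or an unexpected answer removes most of the rows. Greedy algorithms give bounds without the divisor $\ln D$, both for approximate trees [9] and for general interactive covering problems [5].

Ostonov, Moshkov, and Zielosko [10] considered a tuple $\mathcal U$ of $n$ tables, each with its own set of attributes. For $0<\alpha<1$, they proved that a greedy algorithm $\mathcal W_\alpha$ describes a shared $\alpha$-decision tree with

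$$d(\mathcal W_\alpha(\mathcal U))\le D\ln\tfrac1\alpha+1. \tag{1}$$

To our knowledge, this is the best previous bound for such tuples. The method of [6, 8] does not carry over to them: an unexpected answer does not affect the tables that lack the attribute, and different tables may have different majority values.

In this paper, we first query the attributes on which large parts of the tables disagree, and then use one certificate for all tables at once. For every integer $s\ge2$, this gives depth at most

$$\big(D+n(s-1)-1\big)\left\lceil\frac{\ln(1/\alpha)}{2\ln s}\right\rceil. \tag{2}$$

For example, if $D=100$, $n=2$, and $\alpha=10^{-6}$, then (1) gives 1382, while (2) with $s=32$ gives 322. When $D/n$ and $\ln\frac1\alpha/\ln\frac Dn$ tend to infinity, (2) improves (1) by the factor $(2+o(1))\ln\frac Dn$, and we prove that this factor is best possible. A second algorithm lowers the coefficient of $\ln\frac1\alpha$ to $\frac23D$ for every fixed $n$. For tables with common attributes and $D\ge2$, we obtain a coefficient strictly below $D/\ln D$, which also slightly sharpens the bound of [6, 8].

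These results have two limitations, and we show that both are necessary. First, the general bounds depend on $n$. If $n$ is unrestricted, optimal trees are in the worst case exactly as deep as greedy ones. Second, unlike $\mathcal W_\alpha$, our algorithms search for shortest certificates, which takes time exponential in $D$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm improves the leading term of (1) by a constant factor for all $D$.

Section 2 fixes the notation, and Sect. 3 proves five lemmas. Section 4 presents the algorithms and the upper and lower bounds. Section 5 treats common attributes and point color recognition, and Sect. 6 concludes.

## 2 Main Notions

In this section, we recall the model of [10] and define the function to be studied.

Fix $k\ge2$ and let $E_k=\{0,\dots,k-1\}$. A *decision table* $U$ has columns labeled with the attributes of a set $At(U)$ and pairwise different rows with entries in $E_k$. Each row carries a decision. Let $R(U)$ be the number of unordered pairs of rows with different decisions. The table is *degenerate* if $R(U)=0$.

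A *distributed decision table* is a tuple $\mathcal U=(U_1,\dots,U_n)$. Put $R(\mathcal U)=\sum_jR(U_j)$, $At(\mathcal U)=\bigcup_jAt(U_j)$, and $m=|At(\mathcal U)|$. We call $\mathcal U$ degenerate if $R(\mathcal U)=0$.

A *letter* is a pair $(g,\sigma)\in At(\mathcal U)\times E_k$, and $\lambda$ is the empty word. For a word $\beta$, the subtable $U_j\beta$ consists of the rows that agree with every letter $(g,\sigma)$ of $\beta$ such that $g\in At(U_j)$. Put $\mathcal U\beta=(U_1\beta,\dots,U_n\beta)$. The order of letters is immaterial, and additional letters can only remove rows.

In a *decision tree*, each nonterminal node is labeled with an attribute and has one outgoing edge for each value in $E_k$. The tree is an *$\alpha$-decision tree for $\mathcal U$* if $R(\mathcal U\beta)\le\alpha R(\mathcal U)$ for the word $\beta$ of every path from the root to a terminal node. This node reports, for each $j$, the most common decision of $U_j\beta$ or the fact that $U_j\beta$ is empty. We write $d(\Gamma)$ for the depth of a tree $\Gamma$ and $d_\alpha(\mathcal U)$ for the minimum depth of an $\alpha$-decision tree. Trees with $\alpha=0$ are called *exact*. Unless stated otherwise, $0<\alpha<1$.

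We describe trees by procedures that keep a current word $\beta$. To *query* $g$ means to receive a value $\sigma$ and append $(g,\sigma)$ to $\beta$. Ties are broken by a fixed rule. The algorithm $\mathcal W_\alpha$ repeatedly queries the first attribute minimizing $\max_\sigma R(\mathcal U\beta(g,\sigma))$, until $R(\mathcal U\beta)\le\alpha R(\mathcal U)$.

A *certificate* for a tuple $\gamma:At(\mathcal U)\to E_k$ is a word $\delta$ of letters $(g,\gamma(g))$ such that $\mathcal U\delta$ is degenerate. The parameter $D(\mathcal U)$ is the maximum, over all $\gamma$, of the length of a shortest certificate for $\gamma$. All our examples have entries 0 and 1. For them it suffices to consider tuples with values 0 and 1, since a letter $(g,\sigma)$ with $\sigma\ge2$ removes every row that $(g,0)$ removes.

We say that $\mathcal U$ has *type $(p,q)$* if its tables can be divided into at most $p$ groups, each consisting of at most $q$ tables with the same set of attributes. Every tuple of $n$ tables has type $(n,1)$. Put

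$$K=\min\big\{1/\alpha,\ \sqrt{q/\alpha}\big\}.$$

Let $H(D,p,q,\alpha)$ be the maximum of $d_\alpha(\mathcal U)$ over all $\mathcal U$ of type $(p,q)$ with $D(\mathcal U)\le D$. This function is nondecreasing in $D$, $p$, and $q$.

*Example 1.* Take one table with $D$ columns, the zero row with decision 1, and the $D$ unit rows with decision 2. Here $R=D$, and each answer 0 decreases $R$ by at most one. Hence $H(D,p,q,\alpha)\ge(1-\alpha)D$.

The following standard set cover example shows that $\mathcal W_\alpha$ has to be replaced even when $n=1$.

*Example 2.* Let $D\ge2$, and let $t$ be the greatest integer with $(1-1/D)^t>\alpha$. Take the zero row with decision 1 and, for each $(z_0,\dots,z_t)\in\{1,\dots,D\}^{t+1}$, a row with decision 2. In this row, $g_i=1$ iff $z_i=1$ for $1\le i\le t$, and $g_{t+c}=1$ iff $z_0=c$ for $1\le c\le D$. For each such row, add a further column equal to 1 in that row only.

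A nonzero tuple has a certificate of length 1, and $g_{t+1},\dots,g_{t+D}$ give a certificate for the zero tuple. Thus $D(\mathcal U)\le D$. On the zero tuple, $\mathcal W_\alpha$ queries $g_1,\dots,g_t$ and still does not stop. So its tree has depth at least $\ln\frac1\alpha/\ln\frac D{D-1}\ge(D-1)\ln\frac1\alpha$.

## 3 Auxiliary Statements

In this section, we prove three lemmas about tables and two about graphs. The first is a form of Aczél's inequality [1].

**Lemma 1.** *If subtables $U'$ and $U''$ of a table $U$ have no common rows, then $\sqrt{R(U')}+\sqrt{R(U'')}\le\sqrt{R(U)}$. In particular, $R(U')+R(U'')\le R(U)$.*

*Proof.* Let $a_i$ and $b_i$ be the numbers of rows with decision $i$ in $U'$ and $U''$. Put $A=\sum a_i$, $B=\sum b_i$, $u=\sqrt{2R(U')}$, and $v=\sqrt{2R(U'')}$. Then $A^2=\sum a_i^2+u^2$ and $B^2=\sum b_i^2+v^2$. By the Cauchy–Schwarz inequality, $\sum a_ib_i+uv\le AB$. Exactly $AB-\sum a_ib_i$ pairs with different decisions have one row in each subtable. Therefore
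$$R(U)\ge R(U')+R(U'')+uv=\big(\sqrt{R(U')}+\sqrt{R(U'')}\big)^2.\qquad\square$$

**Lemma 2.** *If $Ua_1\cdots a_h$ is degenerate for letters $a_1,\dots,a_h$, then $\sum_i\big(R(U)-R(Ua_i)\big)\ge R(U)$.*

*Proof.* Every pair counted by $R(U)$ has a row that is removed by some letter $a_i$. □

Let $\mathcal U$ have type $(p,q)$. Denote by $G_l$ the set of indices of the tables in group $l$, and by $A_l$ their set of attributes. Let $\theta=\frac12$ if $q\le1/\alpha$, and $\theta=1$ otherwise. Define
$$\mu_l(\beta)=\sum_{j\in G_l}R(U_j\beta)^\theta .$$
This value does not increase when letters are added to $\beta$.

**Lemma 3.** *(a) If $g\in A_l$ and $\sigma\ne\tau$, then $\mu_l(\beta(g,\sigma))+\mu_l(\beta(g,\tau))\le\mu_l(\beta)$.*

*(b) If $\mu_l(\beta)\le\mu_l(\lambda)/K$ for all $l$, then $R(\mathcal U\beta)\le\alpha R(\mathcal U)$.*

*Proof.* For (a), apply Lemma 1 to each table of the group. If $\theta=1$, then $K=1/\alpha$ and (b) is immediate. If $\theta=\frac12$, then $K^2=q/\alpha$, and the Cauchy–Schwarz inequality gives
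$$\sum_{j\in G_l}R(U_j\beta)\le\mu_l(\beta)^2\le\frac\alpha q\,\mu_l(\lambda)^2\le\alpha\sum_{j\in G_l}R(U_j).$$
It remains to sum over $l$. □

**Lemma 4.** *For all integers $D\ge2$ and $\ell\ge2$, there is a simple graph $(V,E)$ of girth greater than $\ell$, with labels $c(v,e)\in\{1,\dots,D\}$ for $v\in e\in E$, that has the following property. For every $f:V\to\{1,\dots,D\}$, some edge $e=uv$ satisfies $c(u,e)=f(u)$ and $c(v,e)=f(v)$.*

*Proof.* Finite regular graphs of any degree at least 3 and arbitrarily large girth exist [4]. Take one with girth greater than $\ell$ and $|E|>|V|D^2\ln D$. Choose the labels independently and uniformly. The probability that some $f$ has no required edge is at most $D^{|V|}(1-D^{-2})^{|E|}<1$. □

The next proof uses the distance-halving strategy familiar from Ehrenfeucht–Fraïssé games.

**Lemma 5.** *Suppose that at most $t$ different edges of a simple graph of girth greater than $2^t+1$ are presented one by one. Each edge can be directed at the moment it is presented so that no two edges point to the same vertex.*

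*Proof.* A *conflict of size $a\ge1$* is a path $v_0v_1\dots v_{a+1}$ whose first edge has been directed to $v_1$ and whose last edge has been directed to $v_a$. Two edges pointing to one vertex form a conflict of size 1. It therefore suffices to ensure that, after $i\le t$ edges, there is no conflict of size at most $2^{t-i}$. This holds for $i=0$.

Suppose it holds for some $i<t$, and an edge $uv$ is presented. Assume that each of its two directions creates a conflict of size at most $2^{t-i-1}$. These conflicts must have $uv$ as an end edge. So they can be written as
$$u\,v_1\dots v_{a+1}\quad(v_1=v)\qquad\text{and}\qquad v\,u_1\dots u_{a'+1}\quad(u_1=u),$$
where the last edges were directed earlier. The walk $u_{a'+1}\dots u_1v_1\dots v_{a+1}$ never immediately reverses an edge and has $a+a'+1\le2^t+1$ edges. By the girth condition it is a path. It is thus an earlier conflict of size $a+a'\le2^{t-i}$, a contradiction. Hence one of the two directions preserves the condition. □

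## 4 Main Results

In this section, we describe and analyze two algorithms, and then show how far their bounds can be improved.

The first algorithm receives a distributed table of type $(p,q)$, its division into groups, and an integer $s\ge2$.

**Algorithm $\mathcal A_{\alpha,s}$**

Set $\beta=\lambda$. For $i=1,\dots,\lceil\log_sK\rceil$, perform the following round.

*Step 1.* Put $T_l=\mu_l(\lambda)/s^i$ for each group $l$. Call a letter $(g,\sigma)$ *heavy* for the current word $\beta$ if there is $l$ such that $g\in A_l$ and $\mu_l(\beta(g,\sigma))>T_l$.

*Step 2.* While some attribute occurs in two different heavy letters, query such an attribute.

*Step 3.* If $\mu_l(\beta)\le T_l$ for all $l$, end the round. Otherwise, let $\gamma(g)$ be the value for which $(g,\gamma(g))$ is heavy, or 0 if there is no such value. Find a shortest certificate $\delta$ for $\gamma$ and query all its attributes, whatever the answers are.

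**Theorem 1.** *Let $\mathcal U$ be a nondegenerate distributed decision table of type $(p,q)$, let $0<\alpha<1$, and let $s\ge2$ be an integer. Then $\mathcal A_{\alpha,s}$ describes an $\alpha$-decision tree for $\mathcal U$, and*
$$d(\mathcal A_{\alpha,s}(\mathcal U))\le\big(D(\mathcal U)+p(s-1)-1\big)\lceil\log_sK\rceil .$$
*In particular, taking $(p,q)=(n,1)$ gives the bound (2), with $D=D(\mathcal U)$, for every nondegenerate tuple of $n$ tables.*

*Proof.* We first show that $\mu_l\le T_l$ for all $l$ at the end of each round. Only rounds that query a certificate $\delta$ need consideration. Let $\beta$ and $\beta'$ be the words before and after Step 3, and fix $l$.

Suppose that every attribute of $\delta$ belonging to $A_l$ received the value prescribed by $\gamma$. Then, for $j\in G_l$, the table $U_j\beta'$ is a subtable of the degenerate table $U_j\delta$, so $\mu_l(\beta')=0$. Otherwise, some $g\in A_l$ received a value $\sigma\ne\gamma(g)$. After Step 2, each attribute occurs in at most one heavy letter, so $(g,\sigma)$ was not heavy. Hence $\mu_l(\beta')\le\mu_l(\beta(g,\sigma))\le T_l$.

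In the last round, $T_l\le\mu_l(\lambda)/K$. By Lemma 3(b), we obtain an $\alpha$-decision tree.

We now count the queries of one round. Let $\nu_l$ be the number of positive integers $z$ with $zT_l<\mu_l(\beta)$. At the start of the round, $\mu_l(\beta)\le sT_l$, so $\sum_l\nu_l\le p(s-1)$. No $\nu_l$ increases during the round.

Let $g$ be queried in Step 2 and receive the value $\sigma$. There is a heavy letter $(g,\tau)$ with $\tau\ne\sigma$. For a group $l$ witnessing this, we have $\mu_l(\beta)>T_l$ and, by Lemma 3(a),
$$\mu_l(\beta(g,\sigma))<\mu_l(\beta)-T_l.$$
Thus $\nu_l$ decreases by at least one, and Step 2 makes at most $p(s-1)$ queries.

If a certificate is queried, then $\sum_l\nu_l\ge1$ after Step 2, so Step 2 made at most $p(s-1)-1$ queries. Since $D(\mathcal U)\ge1$, in both cases the round makes at most $D(\mathcal U)+p(s-1)-1$ queries. □

Theorem 1 is strongest when $p$ is small compared with $D(\mathcal U)$. The second algorithm needs no such relation. Put
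$$\Phi(\beta)=\sum_{j=1}^nR(U_j\beta)^{1/16},\qquad\kappa=\frac3{32}.$$

**Algorithm $\mathcal B_\alpha$**

Set $\beta=\lambda$. While $R(\mathcal U\beta)>\alpha R(\mathcal U)$, perform the following round.

*Step 1.* For each $g$, choose $\gamma(g)$ maximizing $\Phi(\beta(g,\gamma(g)))$. Find a shortest certificate $a_1\cdots a_h$ for $\gamma$.

*Step 2.* If $\Phi(\beta a_i)\le(1-\kappa/h)\Phi(\beta)$ for some $i$, query the attribute of one such letter. Otherwise, query all attributes of the certificate.

**Theorem 2.** *Let $\mathcal U=(U_1,\dots,U_n)$ be nondegenerate and let $0<\alpha<1$. Then $\mathcal B_\alpha$ describes an $\alpha$-decision tree for $\mathcal U$, and*
$$d(\mathcal B_\alpha(\mathcal U))<\tfrac23D(\mathcal U)\ln\tfrac1\alpha+D(\mathcal U)(10\ln n+1).$$

*Proof.* Write $D=D(\mathcal U)$. We claim that a round with $r$ queries multiplies $\Phi$ by at most $e^{-\kappa r/D}$. In the first case of Step 2, this follows from the choice of $\gamma$ and the inequality $1-\kappa/h\le e^{-\kappa/D}$.

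Consider the second case. All sums over $j$ below are restricted to the tables with $R_j:=R(U_j\beta)>0$. Put
$$w_j=\frac{R_j^{1/16}}{\Phi(\beta)},\qquad\rho_{ji}=\frac{R(U_j\beta a_i)}{R_j},\qquad x_j=1-\min_i\sqrt{\rho_{ji}},\qquad\bar x=\sum_jw_jx_j .$$
The weights $w_j$ sum to 1.

By Lemma 2, $\sum_i(1-\rho_{ji})\ge1$. The smallest $\rho_{ji}$ equals $(1-x_j)^2$, so the other terms of this sum add up to at least $(1-x_j)^2$. Applying the inequality $1-\rho^{1/16}\ge(1-\rho)/16$ to those terms, we obtain
$$\sum_i\big(1-\rho_{ji}^{1/16}\big)\ge\psi(x_j),\qquad\text{where }\ \psi(x)=1-(1-x)^{1/8}+\frac{(1-x)^2}{16}.$$
The function $\psi$ is convex and nondecreasing on $[0,1]$, because $8\psi'(x)=(1-x)^{-7/8}-(1-x)$ is nonnegative and increasing on $[0,1)$. Jensen's inequality and the failure of the test in Step 2 give
$$\psi(\bar x)\le\sum_i\sum_jw_j\big(1-\rho_{ji}^{1/16}\big)=\sum_i\Big(1-\frac{\Phi(\beta a_i)}{\Phi(\beta)}\Big)<\kappa .$$
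Since $0.53^{1/8}<0.9238$, we have $\psi(0.47)>0.0762+0.01755=\kappa$. Hence $\bar x<0.47<e^{-3/4}$.

Let $\beta'$ be the word after the round. If all answers of this round on attributes from $At(U_j)$ agree with $\gamma$, then $R(U_j\beta')=0$. Otherwise, $U_j\beta'$ has no common rows with some $U_j\beta a_i$, and Lemma 1 gives $R(U_j\beta')\le x_j^2R_j$. By concavity,
$$\frac{\Phi(\beta')}{\Phi(\beta)}\le\sum_jw_jx_j^{1/8}\le\bar x^{1/8}<e^{-\kappa}\le e^{-\kappa h/D}.$$
This proves the claim.

By Hölder's inequality, $\Phi(\lambda)\le n^{15/16}R(\mathcal U)^{1/16}$. If a round starts after $t$ queries, then
$$(\alpha R(\mathcal U))^{1/16}<R(\mathcal U\beta)^{1/16}\le\Phi(\beta)\le e^{-\kappa t/D}n^{15/16}R(\mathcal U)^{1/16}.$$
Therefore $t<\frac23D\ln\frac1\alpha+10D\ln n$. The last round adds at most $D$ queries. □

*Note 1.* A shortest certificate can be found by examining at most $(m+1)^{D(\mathcal U)}$ sets of attributes in order of size, without knowing $D(\mathcal U)$. So, for bounded $D(\mathcal U)$, both algorithms process a given tuple using a number of arithmetic operations and square roots that is polynomial in the size of $\mathcal U$ and in $\ln\frac1\alpha$. For $q=1$, the threshold tests of $\mathcal A_{\alpha,s}$ reduce to comparisons of integers.

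We turn to lower bounds. For exact trees and one table, the order of the bound of [6, 8] is known to be optimal (see [2]). The next theorem uses search in a complete tree to capture the dependence on $p$, $q$, and $\alpha$.

**Theorem 3.** *For integers $b\ge2$ and $p,q\ge1$ and real numbers $\alpha,\varepsilon\in(0,1)$,*
$$H\big(p(b+1),p,q,\alpha\big)\ge(1-\varepsilon)^2p(b-1)\left\lceil\log_b\frac{\varepsilon^3K}6\right\rceil .$$

*Proof.* Denote the last factor by $r$. We may assume that $r\ge1$. Then $y:=b^{r-1}<\varepsilon^3K/6$.

Take a complete $b$-ary tree of height at least $r$ whose number $N$ of leaves satisfies $\varepsilon N/y\ge2(q+2)$. Introduce an attribute $g_u$ for each nonroot vertex $u$. Each leaf gives a row with its own decision, in which $g_u=1$ iff the leaf belongs to the subtree of $u$. Number the leaves $0,\dots,N-1$ from left to right, and put the row of leaf $z$ into table number $\lfloor zq/N\rfloor$. This gives a group of $q$ tables with at most $N/q+1$ rows each. Its total value of $R$ is some $R_0$ with $0<R_0\le N^2/(2q)$. Let $\mathcal U$ consist of $p$ copies of this group with pairwise disjoint sets of attributes.

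Given a tuple, descend from the root of one copy through children with value 1 for as long as possible. Let $v$ be the last vertex. Take the letter $(g_v,1)$, omitted if $v$ is the root, and the letters $(g_u,0)$ for all children $u$ of $v$. They leave at most one row of this copy. Thus $D(\mathcal U)\le p(b+1)$.

Put $t=(r-1)(b-1)+\lfloor(1-\varepsilon)(b-1)\rfloor$. In each copy, an adversary keeps a vertex $v$ and a set $S$ of its children, initially the root and all its children. It treats each of the first $t$ queries $g_u$ to this copy as follows.

- It answers 1 if $u$ lies on the path from the root to $v$, and 0 otherwise.
- It deletes from $S$ the child whose subtree contains $u$, or an arbitrary child if $S$ has no such member.
- If only one child remains, this child becomes $v$, and $S$ becomes the set of its children.

Later queries are answered arbitrarily. During the first $t$ queries, the set of leaves below $S$ only shrinks, and their rows agree with all answers given.

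After $t$ queries, $v$ has depth $r-1$ and $|S|\ge\varepsilon b$. So a copy that has received at most $t$ queries retains $M\ge\varepsilon N/y$ rows among some $N/y$ consecutive leaves. These rows lie in at most $w=q/y+2\le M/2$ tables. By the Cauchy–Schwarz inequality, they contribute at least $\frac12(M^2/w-M)\ge M^2/(4w)$ to $R$. As a fraction of $R_0$, this is at least
$$\frac{\varepsilon^2}{2(y+2y^2/q)}\ge\frac{\varepsilon^2\alpha K}{6y}>\frac\alpha\varepsilon .$$
Here we used that $y$ and $y^2/q$ are both at most $y/(\alpha K)$, which follows from $y\le K\le1/\alpha$ and $K^2\le q/\alpha$.

Consequently, when an $\alpha$-decision tree stops against this adversary, fewer than $\varepsilon p$ copies have received at most $t$ queries. Each of the other copies has received at least $t+1>(1-\varepsilon)(b-1)r$ queries. □

**Corollary 1.** *(a) For $D\ge3$, $0<\alpha\le\frac12$, and all $p,q\ge1$, with absolute implied constants,*
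$$H(D,p,q,\alpha)=\Theta\Big(D+\frac{D\ln(1/\alpha)}{\ln(2+D/p)}\Big).$$

*(b) Let the parameters vary so that $D/p\to\infty$ and $x=\ln K/\ln(D/p)$ tends to infinity or to a positive noninteger limit. Then $H(D,p,q,\alpha)=(1+o(1))D\lceil x\rceil$. In particular, if $D/n\to\infty$ and $\ln\frac1\alpha/\ln\frac Dn\to\infty$, then*
$$H(D,n,1,\alpha)=(1+o(1))\frac{D\ln(1/\alpha)}{2\ln(D/n)}.$$

*Proof.* (a) Put $L=\ln\frac1\alpha$, so that $L/2\le\ln K\le L$. For $D<p$, the upper bound follows from (1). For $D\ge p$, use Theorem 1 with $s=\lfloor D/p\rfloor+3$, for which $D+p(s-1)\le4D$.

Example 1 gives $H\ge D/2$. This proves the lower bound if $K<48^2$, since $L$ is then bounded. Otherwise, put $p'=\min\{p,\lfloor D/3\rfloor\}$ and $b=\lfloor D/p'\rfloor-1\ge2$. Then
$$p'(b+1)\le D,\qquad p'(b-1)\ge p'(b+2)/4>D/4,\qquad b\le\max\{D/p,4\}.$$
Theorem 3 with $p'$ groups and $\varepsilon=\frac12$ gives
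$$H\ge\frac D{16}\log_b\frac K{48}\ge\frac{DL}{128\ln(2+D/p)}.$$
Together with $H\ge D/2$, this proves (a).

(b) Put $B=D/p$. Use Theorem 1 with $s=\lceil B/\ln B\rceil$, and Theorem 3 with $b=\lfloor B\rfloor-1$ and $\varepsilon=1/\ln B$. Both bounds have the form $(1+o(1))D\lceil(1+o(1))x+o(1)\rceil$. Under the assumption on $x$, this equals $(1+o(1))D\lceil x\rceil$. □

If the number of tables is unrestricted, the worst case can be found exactly. In particular, the term depending on $n$ in Theorem 2 cannot be dropped.

**Theorem 4.** *For every integer $D\ge2$ and every $0<\alpha<1$,*
$$\max\{d_\alpha(\mathcal U):D(\mathcal U)\le D\}=\left\lceil\frac{\ln(1/\alpha)}{\ln\frac D{D-1}}\right\rceil .$$

*Proof.* Let $t$ be the greatest integer with $(1-1/D)^t>\alpha$. The right-hand side equals $t+1$.

The upper bound is implicit in [10]. Choose $\gamma(g)$ maximizing $R(\mathcal U\beta(g,\gamma(g)))$, apply Lemma 2 to each $U_j\beta$ with a shortest certificate for $\gamma$, and sum over $j$. This shows that every query of $\mathcal W_\alpha$ multiplies $R$ by at most $1-1/D$.

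For the lower bound, take the graph of Lemma 4 with $\ell=2^t+1$. Introduce an attribute $g_e$ for each edge $e$, and identify its values 0 and 1 with the two ends of $e$. For $f:V\to\{1,\dots,D\}$, call an end $v$ of $e$ *matched* if $c(v,e)=f(v)$. Define a table $U_f$ with two rows, having decisions 1 and 2, as follows.

- If no end of $e$ is matched, then $g_e\notin At(U_f)$.
- If exactly one end is matched, then both rows contain the other end in column $g_e$.
- If both ends are matched, then the two rows contain different ends in column $g_e$.

By Lemma 4, the two rows are different. Let $\mathcal U$ consist of all the tables $U_f$.

A letter $(g_e,v)$ removes at least one row of $U_f$ iff $c(v,e)=f(v)$. Let $C_v(\beta)$ be the set of labels $c(v,e)$ over the letters $(g_e,v)$ of $\beta$. Then $U_f\beta$ is nondegenerate iff $f(v)\notin C_v(\beta)$ for all $v$. Hence
$$\frac{R(\mathcal U\beta)}{R(\mathcal U)}=\prod_{v\in V}\Big(1-\frac{|C_v(\beta)|}D\Big). \tag{3}$$

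A tuple of values directs each edge to one of its ends. Suppose that, for every vertex $v$, some number $f(v)$ is missing among the labels $c(v,e)$ of the edges directed to $v$. The edge given by Lemma 4 for this $f$ could then be directed to neither end, which is impossible. So some vertex has $D$ incoming edges with different labels. By (3), they form a certificate, and $D(\mathcal U)\le D$.

Finally, answer the first $t$ queries according to Lemma 5, repeating the earlier answer to a repeated query. Then $|C_v(\beta)|\le1$ for all $v$, and the ratio (3) stays at least $(1-1/D)^t>\alpha$. Thus $d_\alpha(\mathcal U)\ge t+1$. □

The usual reduction from set cover (cf. [2, 7]) explains the restriction to bounded $D(\mathcal U)$ in Note 1.

**Proposition 1.** *Let $0<\varepsilon<1$ and $c\ge0$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial algorithm that, given $\mathcal U$, a rational $\alpha$, and a tuple of values, simulates an $\alpha$-decision tree of depth at most $D(\mathcal U)\big((1-\varepsilon)\ln\frac1\alpha+c\big)$. This holds even for $n=1$.*

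*Proof.* Consider a set cover instance with $N$ elements. Form a table with one column for each set. Its rows are the different incidence vectors of the elements, with decision 2, and the zero row, with decision 1. Nonzero tuples have certificates of length 1, and certificates for the zero tuple correspond to covers. So $D(\mathcal U)$ is the minimum size of a cover.

For $\alpha=1/(N+1)$, the attributes queried on the zero tuple form a cover. For large $N$, its size is at most $(1-\varepsilon/2)D(\mathcal U)\ln N$. However, approximating set cover within $(1-\eta)\ln N$ is NP-hard for every fixed $\eta>0$ [3]. □

## 5 Common Attributes and Recognition of Point Color

In this section, all tables have the same attributes. We can then query a certificate in the greedy order used in [6, 8]. We combine that order with Lemma 3 and a rule for stopping early.

For $D\ge2$, let $z_D\in(0,1)$ be the root of $(D-1)z^D+z^{D-1}=1$, and put $c_D=1/\ln(1/z_D)$. Since $Dz_D^D<1$, we have $c_D<D/\ln D$. For example, $c_2<2.08$, $c_3<2.39$, and $c_4<2.69$.

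**Theorem 5.** *Let $\mathcal U$ be a nondegenerate distributed decision table of type $(1,q)$, let $D\ge\max\{2,D(\mathcal U)\}$ be an integer, and let $0<\alpha<1$. Then $d_\alpha(\mathcal U)<c_D\ln K+D$.*

*Proof.* Write $z=z_D$ and $\mu=\mu_1$. The function $i\mapsto\ln\big(z^{i-1}(1+(i-1)z)\big)$ is concave on $[1,D]$ and vanishes at both endpoints. Hence
$$(i-1)z^i+z^{i-1}\ge1\qquad(1\le i\le D). \tag{4}$$
The case $i=2$ gives $z>\frac12$.

We perform rounds while $\mu(\beta)>\mu(\lambda)/K$. By Lemma 3(b), this yields an $\alpha$-decision tree. To describe a round, rescale $\mu$ so that it equals 1 at the start of the round. Choose $\gamma(g)$ maximizing $\mu(\beta(g,\gamma(g)))$, and a shortest certificate $\delta$ for $\gamma$.

For the $i$th query, consider the attributes of $\delta$ not yet queried in this round. Query the one maximizing $\max_{\sigma\ne\gamma(g)}\mu(\beta(g,\sigma))$ for the current $\beta$, and denote this maximum by $y_i$. End the round as soon as $\mu\le z^i$ after $i\ge1$ queries.

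We check that the round does end. If all answers agree with $\gamma$, then $\mu=0$ once $\delta$ is exhausted. Suppose instead that the round reaches a first disagreement at query $i$, after which $\mu\le y_i$. If $i=1$, then $y_1\le\frac12<z$ by the choice of $\gamma$ and Lemma 3(a).

Let $i\ge2$. By monotonicity, $y_1\ge\dots\ge y_i$. So, by Lemma 3(a), each earlier answer in the round decreased $\mu$ by at least $y_i$. The round did not end after query $i-1$, hence $z^{i-1}<1-(i-1)y_i$. Now (4) gives $y_i<z^i$, and the round ends.

Thus a round with $i$ queries multiplies $\mu$ by at most $z^i$. If the last round starts after $t$ queries, then $z^t>1/K$, that is, $t<c_D\ln K$. This round adds at most $D$ queries. □

For one table with $N$ rows, take $q=1$ and $\alpha=N^{-2}$. Then $K=N$ and every $\alpha$-decision tree is exact. This gives the following sharpening of the bound of [6, 8].

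**Corollary 2.** *If $\mathcal U$ consists of one table with $N$ rows and $D=D(\mathcal U)\ge2$, then $d_0(\mathcal U)<c_D\ln N+D$.*

In the point color problem of [10], each table describes two-colored points inside the cells of a common square grid, with at most one point in a cell. The attributes indicate the side of each grid line on which a point lies. A tuple of values either places the point outside a boundary line, or places it between two adjacent vertical lines and between two adjacent horizontal lines. Thus $D(\mathcal U)\le4$, as stated in [10], where the depth bound $4\ln\frac1\alpha+1$ is derived. Theorem 5 with $q=n$ lowers the leading coefficient for any number of tables.

**Corollary 3.** *For $0<\alpha<1$ and a tuple $\mathcal U$ of $n$ point color tables over a common grid,*
$$d_\alpha(\mathcal U)<\min\big\{2.69\ln\tfrac1\alpha,\ 1.35\ln\tfrac n\alpha\big\}+4 .$$

## 6 Conclusions

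The worst-case depth of approximate shared decision trees depends on the ratio of the certificate length $D$ to the number $p$ of different attribute sets. We found its order for $D\ge3$ and $\alpha\le\frac12$, its asymptotics under the conditions of Corollary 1(b), and its exact value for $D\ge2$ and an unrestricted number of tables. The leading constant remains open when the number of tables is fixed and $D/p$ is bounded. In particular, we do not claim that the constants $\frac23$ in Theorem 2 and $c_D$ in Theorem 5 are optimal.
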